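# Critical Time Step for Neural Operator Yau–Yau Filtering in Small Noise: Sharp Rates, a Spurious Mode, and a Modified Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural operator filter (NOF) of Jiao, Chen and Yau learns the forward operator of the Yau–Yau filter (YYF) for a fixed time step $\tau=1/N$. We determine how accurate the filter is when this operator is learned exactly and the observation noise has small variance $s$. We consider unit diffusion, a unit time horizon, and drifts and sensors bounded in $C^1$ and $C^3$, with no observability assumption. For $N_0\le N\le\exp(s^{-1/3})$, the worst-case mean total variation error of the whole-space YYF has exact order $\min\{1,\tau s^{-3/4}+\tau^2s^{-7/4}\}$. Hence, as $\tau,s\to0$, it converges uniformly over the class if and only if $\tau=o(s^{7/8})$. We also construct one fixed smooth system on which, for $s^{7/8}\log^2(1/s)\ll\tau\ll s^{3/4}$, the YYF misplaces more than 98% of its mass on average. Adding an explicit potential to the off-line equation removes the term $\tau^2s^{-7/4}$ and moves the critical step to exactly $s^{3/4}$, with no change in the on-line stage.

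**Keywords:** Nonlinear filtering; Yau–Yau filter; Neural operator; Forward Kolmogorov equation; Small observation noise; Lower bound

## 1. Introduction

Nonlinear filtering computes the conditional law of a hidden state from noisy measurements. An implementation has two basic parameters, the accuracy of the sensor and the time between updates. A better sensor can only help the optimal filter. It can harm a discretized filter, unless the time step is reduced with it.

Existing theory falls into two groups. The first studies time discretization at a fixed noise level. It gives first-order convergence for Picard's scheme and for splitting schemes [1–3], as well as schemes of higher order [4]. The second constructs approximate filters in small noise, in continuous or discrete time, when the sensor identifies the state [5, 6]. We know of no sharp discretization bound that is uniform in the noise level for general sensors.

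The Yau–Yau filter (YYF) [7] solves the Duncan–Mortensen–Zakai (DMZ) equation in two stages. An observation-independent forward Kolmogorov equation (FKE) is solved off-line, and each observation enters on-line through a multiplication. Pathwise convergence was proved in [7]. Sun, Chen and Yau [8] proved convergence in expectation for the normalized filter. Both results concern a fixed noise level.

Recently, Jiao, Chen and Yau [9] replaced the FKE solver by a Fourier neural operator; see also the survey [10]. The error bound for their neural operator filter (NOF) [9, Theorem 9] is the sum of an operator approximation error and a time discretization error. The authors regard a moderate, fixed step as the useful regime, and they normalize the noise covariance to the identity [9, Remarks 10 and 1]. Better training reduces only the first error. In this paper we find the exact worst-case size of the second, for the normalized filter, as a function of the step $\tau=1/N$ and the noise variance $s$.

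Our results concern unit diffusion and bounded smooth coefficients. They are as follows.

- We bound the mean total variation error by an expression polynomial in $1/s$, without observability or filter stability (Theorem 5).
- For $N_0\le N\le\exp(s^{-1/3})$ we prove a matching worst-case lower bound. The critical step of the whole-space YYF is $s^{7/8}$ (Theorem 9, Corollary 10).
- We give a modified off-line operator whose critical step is exactly $s^{3/4}$ (Section 3, Corollary 10).
- For one fixed smooth system, the YYF fails almost completely when $s^{7/8}\log^2(1/s)\ll\tau\ll s^{3/4}$, while the modified filter converges (Theorem 13).

Three ingredients are borrowed. The modified potential is the Takahashi–Imada correction from path-integral Monte Carlo [11]. Our estimator of a quadratic variation is a block version of pre-averaging [12], whose rate goes back to Gloter and Jacod [13]. Our couplings use Föllmer's relation between entropy and drift, in the form given by Lehec [14].

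Section 2 recalls the filtering problem, and Section 3 introduces the modified operator. Section 4 states the upper and lower bounds. Section 5 gives the example and Section 6 concludes. Proofs are in the Appendix.

**Mathematical Notations.** $\|\cdot\|$ is the total variation norm of a measure, so two probability laws are at distance at most 2. $\mathrm{KL}$ is relative entropy. For a random variable, $\|Z\|_2$ is the $L^2$ norm and $\|Z\|_{\exp}=\inf\{a>0:\mathbb Ee^{|Z|/a}\le2\}$. $Dh$ is the Jacobian of $h$, and $B_R$ is the open ball of radius $R$. For a function $F$ of the state we write $F_t=F(x_t)$. Time integrals without limits are over $[0,1]$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on the numbers $n,m,K$ introduced below.

## 2. Basic concepts and Preliminaries

We consider the time-invariant system
$$
dx_t=f(x_t)\,dt+dw_t,\qquad dy_t=h(x_t)\,dt+\sqrt s\,dv_t,\qquad 0\le t\le1,\tag{1}
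$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $x_0\sim\mu$, $y_0=0$ and $0<s\le1$. The standard Brownian motions $w,v$ and the initial state are independent.

Let $\mathcal S_K$ be the class of triples $(f,h,\mu)$ in which $\mu$ is any probability measure, $\|f\|_{C_b^1}\le K$ and $\|h\|_{C_b^3}\le K$. Write $P$ for the law of $(x,y)$. The optimal filter at the terminal time is $\pi=P(x_1\in\cdot\mid y)$. Set
$$
\mathcal A=\tfrac12\Delta+f\cdot\nabla,\qquad V=\tfrac12|h|^2,\qquad \Gamma=Dh\,Dh^\top,\qquad U=|\nabla V|^2=h^\top\Gamma h .
$$

Let $\tau=1/N$ and $\tau_k=k\tau$, and let $\underline t$ be the last grid point not exceeding $t$. Between updates, the YYF propagates its density by the FKE
$$
\partial_t\rho=\tfrac12\Delta\rho-\nabla\cdot(f\rho)-s^{-1}V\rho .\tag{2}
$$
The time-$\tau$ solution operator of (2) is the operator that the NOF learns.

**Remark 1.** Replacing $(h,s,y)$ by $(\lambda h,\lambda^2s,\lambda y)$ changes none of the filters in this paper. One may therefore normalize $s=1$, as in [9], but then the noise level enters every constant that depends on $h$. We keep $h$ bounded and display $s$.

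## 3. Filter algorithm with a modified operator

### 3.1 Modified forward operator

Let $\beta=\tau^2/(24s^2)$, $\kappa\in\{0,1\}$ and $R\in(1,\infty]$, and assume $\mu(B_R)>0$. Let $\mathcal G_\kappa$ be the time-$\tau$ solution operator of
$$
\partial_t\rho=\tfrac12\Delta\rho-\nabla\cdot(f\rho)-\big(s^{-1}V+\kappa\beta U\big)\rho\tag{3}
$$
on $B_R$ with zero boundary values. It acts on measures through the Feynman–Kac formula.

Thus $\mathcal G_0$ is the operator of [9], and $\mathcal G_1$ is the modification we propose. Both are linear, positive and independent of the observations. To train an NOF on $\mathcal G_1$, one changes a single coefficient in the equation that generates the training data.

### 3.2 Deployment in the on-line stage

For either operator, the algorithm is
$$
\rho_0=\mu,\qquad \rho_k=e^{h\cdot(y_{\tau_k}-y_{\tau_{k-1}})/s}\,\mathcal G_\kappa\rho_{k-1},\qquad \hat\pi=\rho_N/\rho_N(\mathbb R^n).\tag{4}
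$$
Its error and its worst-case whole-space error are
$$
\mathrm{Err}_\kappa^R=\mathbb E_P\|\hat\pi-\pi\|,\qquad \mathcal E_\kappa(\tau,s)=\sup_{\mathcal S_K}\mathrm{Err}_\kappa^\infty .
$$

## 4. Theory

We first write (4) exactly as a weighted filter for a different system. We then estimate the effects of the new dynamics and of the weight. Finally we show that the estimates are sharp. We use the quantities
$$
\varepsilon=\tau s^{-3/4},\quad \varepsilon_\kappa=\varepsilon+(1-\kappa)\tau^2s^{-7/4},\quad \varepsilon_*=\varepsilon+\tau\sqrt{(\log N)/s},\quad \eta=\varepsilon(s^{1/4}+\varepsilon).
$$

### 4.1 Exact representation of the filter

By the Feynman–Kac formula, $\hat\pi$ is the terminal marginal of the path law
$$
\hat\Pi_y(dx)\propto\mathbf 1_{\{\sup|x_t|<R\}}\exp\Big(\frac1s\sum_kh_{\tau_k}\cdot(y_{\tau_k}-y_{\tau_{k-1}})-\int\Big(\frac{V_t}s+\kappa\beta U_t\Big)dt\Big)P(dx).\tag{5}
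$$
When $\tau\gg s$, the exponent in (5) differs from the true log-likelihood by a large stochastic integral. We move that integral into the dynamics. Define
$$
z_t=\frac1s\Big(y_t-y_{\underline t}-\frac\tau2h_t\Big),\qquad u_t=Dh_t^\top z_t,
$$
and let $Q$ be the law of the system with feedback
$$
dx_t=(f_t+u_t)\,dt+d\tilde w_t,\qquad dy_t=h_t\,dt+\sqrt s\,dv_t,\qquad x_0\sim\mu,\tag{6}
$$
where $\tilde w,v$ are independent Brownian motions. Norms of random variables are taken under $Q$.

**Proposition 2.** *$\hat\Pi_y$ is the conditional law of $x$ given $y$ under the measure $\mathbf 1_{\{\sup|x_t|<R\}}e^{r}Q$, where*
$$
r=r_0+\frac\tau{2s}(V_1-V_0)+(1-\kappa)\beta\int U_t\,dt,\tag{7}
$$
$$
r_0=\int\Big(\tfrac12z_t^\top\Gamma_tz_t+z_t\cdot(\mathcal Ah)_t-\frac\tau{4s}\operatorname{tr}\Gamma_t-\beta U_t\Big)dt .
$$
*If $\varepsilon\le1$, then $\|r_0\|_{\exp}\le C\eta$.*

The proof is in Appendix A.2. The last term of (7) rewards paths along which $U$ is large. This reward has no counterpart in the optimal filter, and $\mathcal G_1$ cancels it.

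### 4.2 Upper bound on the error

The drift $u$ can be large, but it nearly averages out over each step. A small displacement of the path absorbs it (Appendix A.3).

**Lemma 3.** *Let $\varepsilon\le1$. Under $Q$ there is a continuous adapted process $\xi$ with $\xi_0=\xi_1=0$ such that*
$$
\big\|\mathrm{Law}_Q(x-\xi,y)-P\big\|+\mathbb E_Q\sup_t|\xi_t|\le C_0\varepsilon_*+C\eta .
$$
*The constant $C_0$ depends only on $n$, $m$ and the Lipschitz constants of $f$ and $h$.*

The weight $r$ can also be large. However, any function of $y$ may be subtracted from it without changing the filter. Only the part of $r$ that the observations leave uncertain matters (Appendix A.4).

**Lemma 4.** *Let $\varepsilon\le1$. There are functions $\hat V_0,\hat V_1,\hat U$ of $y$ such that*
$$
\|V_0-\hat V_0\|_{\exp}+\|V_1-\hat V_1\|_{\exp}+\Big\|\int U_t\,dt-\hat U\Big\|_{\exp}\le Cs^{1/4}.
$$
*For each $W\in C_b^2(\mathbb R^m)$ there is a function $\hat W$ of $y$ with $\|\int W(h_t)\,dt-\hat W\|_{\exp}\le C\|W\|_{C_b^2}\sqrt s$.*

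The uncertain part of the reward thus has size at most $C\beta s^{1/4}\asymp\tau^2s^{-7/4}$. This is the origin of the exponent $7/8$. The two lemmas give the upper bound (Appendix A.5).

**Theorem 5.** *For every system in $\mathcal S_K$, every $N\ge1$, $s\in(0,1]$, $R\in(1,\infty]$ and $\kappa\in\{0,1\}$,*
$$
\mathrm{Err}_\kappa^R\le C\Big(\frac\tau{s^{3/4}}+(1-\kappa)\frac{\tau^2}{s^{7/4}}+\tau\sqrt{\frac{\log N}s}\Big)+2P\Big(\sup_t|x_t|\ge R-1\Big).
$$

**Remark 6.** The truncation term is an exit probability of the signal alone, and it does not grow as $s\to0$. In [9, Theorem 9], which concerns unnormalized densities, the truncation term carries a factor $e^{2M\|h\|_\infty}$, where $M$ bounds the discrete variation of $y$. After the scaling of Remark 1, that factor is exponential in $1/s$.

### 4.3 Lower bounds and the critical time step

For small $\varepsilon_\kappa$, the error can be detected by a conditional covariance (Appendix A.6).

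**Lemma 7.** *If $\varepsilon_\kappa\le c$, then for every function $\varphi=\varphi(x_1,y)$ with $|\varphi|\le1$,*
$$
\mathrm{Err}_\kappa^\infty\ge\mathbb E_Q\operatorname{Cov}_Q(\varphi,r-r_0\mid y)-4C_0\varepsilon_*-C(\eta+\varepsilon_\kappa^2).
$$

Two scalar sensors make the two main terms of (7) visible (Appendix A.7).

**Proposition 8.** *Let $n=m=1$, $f=0$ and $x_0=0$. There are absolute constants $H\ge2$ and $\delta_0,\gamma,c_1\in(0,1)$ with the following properties.*

*(a) Let $h(x)=H+\tanh x$. If $s\le\gamma$, $\varepsilon\le\gamma$, $(1-\kappa)\tau\le\gamma s$ and $\log N\le s^{-1/2}$, then $\mathrm{Err}_\kappa^\infty\ge\tau s^{-3/4}$.*

*(b) Let $h(x)=\cos\big(x+\delta_0s^{1/4}(1-\operatorname{sech}x)\big)$. If $s\le\gamma\tau$ and $\tau^2s^{-7/4}\le\gamma$, then $\mathrm{Err}_0^\infty\ge c_1\tau^2s^{-7/4}$.*

Rescaling these sensors gives the main result (Appendix A.8).

**Theorem 9.** *Let $n,m\ge1$ and $K>0$. There are positive constants $c,C,N_0$ such that, whenever $N_0\le N\le\exp(s^{-1/3})$ and $\kappa\in\{0,1\}$,*
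$$
c\min\Big\{1,\frac\tau{s^{3/4}}+(1-\kappa)\frac{\tau^2}{s^{7/4}}\Big\}\le\mathcal E_\kappa(\tau,s)\le C\min\Big\{1,\frac\tau{s^{3/4}}+(1-\kappa)\frac{\tau^2}{s^{7/4}}\Big\}.
$$

**Corollary 10.** *Let $\tau\to0$ and $s\to0$. Then $\mathcal E_0\to0$ if and only if $\tau=o(s^{7/8})$, and $\mathcal E_1\to0$ if and only if $\tau=o(s^{3/4})$.*

**Remark 11.** The lower bounds concern the operator that the NOF is trained to reproduce. For a fixed system and fixed $\tau,s$, monotone convergence in (5) gives $\mathrm{Err}_\kappa^R\to\mathrm{Err}_\kappa^\infty$ as $R\to\infty$. An NOF whose normalized output is within mean distance $\theta$ of (4) has error at least $\mathrm{Err}_\kappa^R-\theta$. So a larger ball and a more accurate network do not remove the obstruction. Both filters use the same samples of $y$, so the exponent $7/8$ is caused by the operator $\mathcal G_0$ and not by a lack of data.

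## 5. An example with a spurious mode

The sensor in Proposition 8(b) depends on $s$. The next example shows that the exponent $7/8$ cannot be improved even for a single smooth system.

**Example 12.** Let $n=2$, $m=1$, $x=(p,q)$, $f=0$, $x_0=(0,-6)$ and
$$
h(p,q)=\cos\big(p+g(q)\tanh p\big),\qquad g(q)=e^{-1/q}\,\mathbf 1_{\{q>0\}} .
$$
The signal reaches the half-plane $\{q\ge0\}$ with probability less than $10^{-8}$. Outside that half-plane the sensor is simply $\cos p$.

**Theorem 13.** *In Example 12 take $R=\infty$, and let $s\to0$ with*
$$
\frac{\tau}{s^{7/8}\log^2(1/s)}\to\infty,\qquad \frac\tau{s^{3/4}}\to0 .
$$

*(i) The YYF ($\kappa=0$) satisfies $\limsup\mathbb E_P\,\hat\pi(q<-3)<0.012$, whereas $\mathbb E_P\,\pi(q<-3)>0.998$. In particular, $\liminf\mathrm{Err}_0^\infty>1.97$.*

*(ii) Its estimate $\hat q=\int q\,d\hat\pi$ satisfies $\liminf\mathbb E_P(\hat q-q_1)^2>20$. The constant estimate $-6$ has mean-square error 1.*

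*(iii) The modified filter satisfies $\mathrm{Err}_1^\infty\to0$.*

The proof is in Appendix A.9. It uses a thin strip in which $g(q)\asymp s^{1/4}$. The observations can barely distinguish a path in this strip from the true path. Staying in the strip costs $O(\log^4(1/s))$ in relative entropy and earns a reward of order $\tau^2s^{-7/4}$ in (7). When the reward is larger, the YYF abandons the true signal.

## 6. Conclusion

For unit diffusion and bounded smooth coefficients, we found the exact worst-case order of the error that remains in the NOF after perfect training, for $N_0\le N\le\exp(s^{-1/3})$. The critical step is $s^{7/8}$, and an explicit change of the off-line potential enlarges it to $s^{3/4}$.

The lower bounds are worst-case statements, and they do not determine the error on the cubic benchmarks of [9]. We have not determined whether some other off-line operator permits steps larger than $s^{3/4}$.

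## Appendix A. Proofs

### A.1 Standard tools

**(T1) Sums.** Let $Z_1,\dots,Z_J$ be adapted to a filtration $(\mathcal H_j)$. Suppose $\mathbb E[e^{|Z_j|/a}\mid\mathcal H_{j-1}]\le2$ and $|\mathbb E[Z_j\mid\mathcal H_{j-1}]|\le b$. Then
$$
\Big\|\sum_jZ_j\Big\|_{\exp}\le C(a\sqrt J+bJ).
$$
Indeed, $e^{\theta Z}\le1+\theta Z+\theta^2a^2e^{|Z|/a}$ for $|\theta|a\le1$. Hence $\mathbb E[e^{\theta Z_j}\mid\mathcal H_{j-1}]\le\exp(|\theta|b+2\theta^2a^2)$. Iterate with $\theta=\pm(a\sqrt J+bJ)^{-1}$ and apply Jensen's inequality.

**(T2) Small exponents.** If $\|Z\|_{\exp}\le a\le1/2$, comparison of power series gives $\mathbb E|e^Z-1|^2+\mathbb E|e^Z-1-Z|\le Ca^2$.

**(T3) Conditioning.** For a probability law $P'$ and a finite measure $\nu$ on pairs $(x_1,y)$,
$$
\mathbb E_{P'}\|\nu(\cdot\mid y)-P'(\cdot\mid y)\|\le2\|\nu-P'\|.
$$
To see this, let $P'(y)$ and $\nu(y)$ be marginal densities of $y$. Add and subtract $\nu(y)\nu(\cdot\mid y)$ in $P'(y)[\nu(\cdot\mid y)-P'(\cdot\mid y)]$.

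**(T4) Entropy.** The law of a Brownian motion with an added adapted drift $\alpha$ has entropy at most $\frac12\mathbb E\int|\alpha|^2$ relative to Wiener measure. Conversely, every law of finite entropy has such a representation with equality [14].

Equations (1) and (6) have additive noise, and their unique solutions are measurable functions of $x_0$ and the noise. Suppose a process solves one of them, with the same initial law, but with extra adapted drifts $\alpha$ in $x$ and $\alpha'$ in $y$. By data processing, its entropy relative to $P$, respectively $Q$, is at most
$$
\tfrac12\,\mathbb E\int\big(|\alpha_t|^2+s^{-1}|\alpha'_t|^2\big)dt .
$$
We also use Pinsker's inequality $\|\tilde Q-Q\|^2\le2\,\mathrm{KL}(\tilde Q|Q)$ and the entropy inequalities
$$
\mathbb E_{\tilde Q}|Z|\le\|Z\|_{\exp}\big(\mathrm{KL}(\tilde Q|Q)+\log2\big),\qquad \tilde Q(E)\log\frac1{Q(E)}\le\mathrm{KL}(\tilde Q|Q)+\log2 .\tag{8}
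$$

**(T5) Smoothing.** Let $dG=\alpha\,dt+\sigma\cdot dw$ with $G_0=0$. Define $\xi$ by $\xi_0=0$ and $\dot\xi=(G-\xi)/\sqrt s$. Then $\sup|\xi|\le\sup|G|$ and $G_t-\xi_t=\int_0^te^{-(t-t')/\sqrt s}dG_{t'}$. Young's convolution inequality and the Itô isometry give
$$
\mathbb E\int\dot\xi^2dt=\frac1s\,\mathbb E\int(G-\xi)^2dt\le2\,\mathbb E\int\alpha^2dt+\frac1{\sqrt s}\,\mathbb E\int|\sigma|^2dt .
$$

### A.2 Proof of Proposition 2

**Step 1: The identity.** By the Kallianpur–Striebel formula,
$$
P(dx\mid y)\propto\exp\Big(\frac1s\int h_t\cdot dy_t-\frac1s\int V_t\,dt\Big)P(dx).
$$
Comparing with (5), we see that $\hat\Pi_y$ is the conditional law under $\mathbf 1_{\{\sup|x_t|<R\}}e^\Theta P$. Integration by parts on each step gives
$$
\Theta=\frac1s\int(y_t-y_{\underline t})\cdot dh_t-\kappa\beta\int U_t\,dt .
$$
Under $P$ we have $dh_t=(\mathcal Ah)_t\,dt+Dh_t\,dw_t$ and $h_t\cdot dh_t=dV_t-\frac12\operatorname{tr}\Gamma_t\,dt$. Substituting $s^{-1}(y_t-y_{\underline t})=z_t+\frac\tau{2s}h_t$ yields
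$$
\Theta=\int u_t\cdot dw_t-\tfrac12\int|u_t|^2dt+r .
$$
Conditionally on $v$, the process $u$ is bounded, so its stochastic exponential has mean one. Girsanov's theorem gives $e^\Theta P=e^rQ$.

**Step 2: Estimates on one step.** Assume $\varepsilon\le1$. Put $\Lambda=1+\tau/s$ and $\vartheta=\tau/s+\sqrt{\tau/s}$. Then
$$
\tau\Lambda=\sqrt s\,\eta,\quad \vartheta\le2\Lambda,\quad \sqrt\tau\,\vartheta\le2\eta,\quad \sqrt\tau\,\Lambda\le2,\quad \Lambda\le2s^{-1/4},\quad \tau\le\sqrt s .\tag{9}
$$
We work under $Q$ on the step $[\tau_{k-1},\tau_k)$. Write $\int_k$ for the integral over this step and $\mathbb E_k$ for expectation given the past at $\tau_{k-1}$. The variable
$$
\zeta=\zeta_k=1+\tau^{-1/2}\sup_t\big(|\tilde w_t-\tilde w_{\underline t}|+|v_t-v_{\underline t}|\big)
$$
is independent of that past and has a fixed sub-Gaussian law.

Decompose $z=a+b$, where
$$
a_t=\frac\tau s(\omega_th_t+\lambda_t),\quad \omega_t=\frac{t-\underline t}\tau-\frac12,\quad \lambda_t=\frac1\tau\int_{\underline t}^t(h_{t'}-h_t)\,dt',\quad b_t=\frac{v_t-v_{\underline t}}{\sqrt s}.
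$$
Then $|a_t|\le C\tau/s$, $|b_t|\le\sqrt{\tau/s}\,\zeta$ and $|z_t|+|u_t|\le C\vartheta\zeta$. By (6) and (9), $|x_t-x_{\underline t}|\le C\sqrt\tau\,\zeta$. Therefore
$$
F_t-F_{\underline t}=O\big(\min\{1,\sqrt\tau\,\zeta\}\big)\quad(F\in C_b^1),\qquad \mathbb E_k[F_t-F_{\underline t}]=O(\tau\Lambda)\quad(F\in C_b^2),\tag{10}
$$
where the second estimate uses Itô's formula. The variable $\lambda_t$ obeys the same two bounds.

Let $\bar b_k=\int_kb_t\,dt$. It satisfies $\mathbb E_k\bar b_k=0$ and $\mathbb E_k|\bar b_k|^2=m\tau^3/(3s)$. Since $\int_k\omega_t\,dt=0$, estimates (9) and (10) give, for matrix-valued $F\in C_b^1$,
$$
\int_kF_tz_t\,dt=F_{\tau_{k-1}}\bar b_k+O(\tau\eta\zeta^2).\tag{11}
$$

**Step 3: The remainder.** Step $k$ contributes $T_1+T_2+T_3+T_4$ to $r_0$, with the terms defined below. We claim that each satisfies
$$
T_i=O(\sqrt\tau\,\eta\zeta^2),\qquad \mathbb E_kT_i=O(\tau\eta).\tag{12}
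$$

The first term is $T_1=\int_k(\frac12a^\top\Gamma a-\beta U)\,dt$. Since $\int_k(\omega_t^2-\frac1{12})\,dt=0$,
$$
T_1=\frac{\tau^2}{2s^2}\int_k\Big[(\omega_t^2-\tfrac1{12})(U_t-U_{\underline t})+2\omega_th_t^\top\Gamma_t\lambda_t+\lambda_t^\top\Gamma_t\lambda_t\Big]dt .
$$
By (10), the bracket is $O(\sqrt\tau\,\zeta)$ and has conditional mean $O(\tau\Lambda)$. As $\tau^3\Lambda/s^2=\varepsilon^2\eta$, this proves (12).

The second term is $T_2=\int_ka^\top\Gamma b\,dt=O(\sqrt\tau\,\varepsilon^2\zeta)$. We have $\Gamma_ta_t=\frac\tau s\big(\omega_t\Gamma_{\underline t}h_{\underline t}+O(\sqrt\tau\,\zeta)\big)$ and $\mathbb E_kb_t=0$. Hence $\mathbb E_kT_2=O(\tau\varepsilon^2)$, and $\varepsilon^2\le\eta$.

The third term is $T_3=\int_k(\frac12b^\top\Gamma b-\frac\tau{4s}\operatorname{tr}\Gamma)\,dt=O(\tau^2\zeta^2/s)$. If $\Gamma$ is frozen at $\underline t$, its conditional mean vanishes, because $\int_k\mathbb E_kb_tb_t^\top dt=\frac{\tau^2}{2s}I$. Hence $\mathbb E_kT_3=O(\tau^{5/2}/s)$, and $\tau^{3/2}/s\le2\eta$.

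The last term is $T_4=\int_kz\cdot\mathcal Ah\,dt$. Here (12) follows from (11) and $|\bar b_k|\le\sqrt\tau\,\eta\zeta$.

Now (T1) with $J=N$ gives $\|r_0\|_{\exp}\le C\eta$. $\square$

### A.3 Proof of Lemma 3

In this proof $C_0$ may change from line to line, with the stated dependence. Put $I_k=\int_ku_t\,dt$ and $M_k=Dh_{\tau_{k-1}}^\top\bar b_k$. The $M_k$ are martingale differences. By (11),
$$
\|M_k\|_2^2\le C_0\tau^3/s,\qquad \|I_k-M_k\|_2\le C\tau\eta .
$$
For $1\le k<N$ let $\ell_k=\min\{\sqrt s,1-\tau_k\}$ and $J_k=(\tau_k,\tau_k+\ell_k]$. We spread $I_k$ over $J_k$ by defining
$$
\bar u_t=u_t\mathbf 1_{\{t>1-\tau\}}+\sum_{k<N}\frac{I_k}{\ell_k}\mathbf 1_{J_k}(t),\qquad \xi_t=\int_0^t(u-\bar u)\,dt' .
$$
Both processes are adapted, and
$$
\xi_t=\mathbf 1_{\{t<1-\tau\}}\int_{\underline t}^tu\,dt'+\sum_{k<N,\ \tau_k\le t}I_k\Big(1-\frac{t-\tau_k}{\ell_k}\Big)_+ .
$$
In particular $\xi_1=0$. The sum has at most $2\sqrt s/\tau$ nonzero terms. Orthogonality of the $M_k$ and (9) give
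$$
\|\xi_t\|_2\le C\tau\vartheta+C_0\tau s^{-1/4}+C\sqrt s\,\eta\le\sqrt s\,(C_0\varepsilon+C\eta).\tag{13}
$$

Next we bound $\bar u$ in $L^2(Q\otimes dt)$. The last step contributes at most $C\sqrt\tau\,\vartheta\le C\eta$. The martingale part has squared norm
$$
\sum_{k<N}\frac{\|M_k\|_2^2}{\ell_k}\le C_0\frac{\tau^2}s\big(s^{-1/2}+1+\log N\big)\le C_0\varepsilon_*^2 .
$$
The remaining part has norm at most
$$
C\eta\,\Big\|\sum_{k<N}\frac\tau{\ell_k}\mathbf 1_{J_k}\Big\|_{L^2(0,1)}\le C\eta\Big(2+\sum_{k<N}\frac{\tau}{\sqrt{1-\tau_k}}\Big)\le C\eta .
$$

The pair $(x-\xi,y)$ solves (1) with the extra drifts $\bar u+f(x)-f(x-\xi)$ and $h(x)-h(x-\xi)$. The bound on total variation now follows from (13) and (T4).

Finally,
$$
\sup_t|\xi_t|\le\max_k\Big|\sum_{j\le k}M_j\Big|+\sum_k|I_k-M_k|+\Big(\sum_k\Big(\int_k|u|\,dt\Big)^2\Big)^{1/2}+\int|\bar u|\,dt .
$$
By Doob's inequality and (9), the first three terms have mean $O(\eta)$. The last term was bounded above. $\square$

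### A.4 Proof of Lemma 4

Let $\ell=\tau\lceil\sqrt s/\tau\rceil\in[\sqrt s,2\sqrt s]$. If $3\ell>1$, the zero estimators suffice, so assume $3\ell\le1$. Let $(\mathcal F_t)$ be the filtration of (6).

**Step 1: Estimates on a window.** Consider a window $J=[t,t+j\ell]\subset[0,1]$, where $t$ is a grid point and $j\in\{1,2,3\}$. Put
$$
\zeta^*=1+\ell^{-1/2}\sup_{t'\in J}\big(|\tilde w_{t'}-\tilde w_t|+|v_{t'}-v_t|\big)+\frac\tau\ell\sum_k\zeta_k ,
$$
where the sum is over the steps in $J$. This variable is independent of $\mathcal F_t$ and uniformly sub-Gaussian. Let $Y_i=(y_{t+i\ell}-y_{t+(i-1)\ell})/\ell$. Since $\ell\Lambda\le C\sqrt\ell$,
$$
\sup_{t'\in J}|x_{t'}-x_t|+\max_{i\le j}|Y_i-h_t|\le C\sqrt\ell\,\zeta^* .\tag{14}
$$

Let $\psi$ be a deterministic function on $J$ with $|\psi|\le1$ and Lipschitz constant at most $1/\ell$. We claim that, in conditional $L^2$ given $\mathcal F_t$,
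$$
\int_J\psi\,dh=Dh_t\int_J\psi\,d\tilde w+O(\ell).\tag{15}
$$
Under $Q$ we have $dh=(\mathcal Ah+\Gamma z)\,dt+Dh\,d\tilde w$. The term $\mathcal Ah$ contributes $O(\ell)$. By (14) and the Itô isometry, freezing $Dh$ at time $t$ also costs $O(\ell)$. For the term $\Gamma z$, freeze $\psi$ on each step and apply (11). This gives the bound $C(\tau\vartheta+\tau\sqrt{\ell/s}+\ell\eta)\le C\ell$, which proves (15).

**Step 2: The endpoints.** Let $\hat h$ be the projection of $Y_1$ onto the closed ball of radius $\sup|h|$. Define $\hat V_0$ and $\hat V_1$ as $\frac12|\hat h|^2$ for the windows $[0,\ell]$ and $[1-\ell,1]$. Their bounds follow from (14).

**Step 3: The integral of $U$.** On a window of length $3\ell$ define
$$
S=\frac92\Big(\big(\hat h\cdot(Y_3-Y_2)\big)^2-\frac{2s}\ell|\hat h|^2\Big).
$$
By (14), $|S|\le C\ell(\zeta^*)^2$.

The signal part of $Y_3-Y_2$ is $\int\psi\,dh$, where $\psi$ is the tent function of height one on $[t+\ell,t+3\ell]$. Its square has integral $2\ell/3$. Apply (15) on that interval. Given $\mathcal F_{t+\ell}$, the variable $\hat h\cdot(Y_3-Y_2)$ is within $O(\ell)$ in $L^2$ of a centered Gaussian with variance
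$$
\tfrac23\ell\,\hat h^\top\Gamma_{t+\ell}\hat h+\frac{2s}\ell|\hat h|^2=O(\ell).
$$
With (14), this gives $\mathbb E[S\mid\mathcal F_t]=3\ell U_t+O(\ell^{3/2})$. Hence $S-\int_JU$ satisfies the hypotheses of (T1) with $a=C\ell$ and $b=C\ell^{3/2}$.

Let $\hat U$ be the sum of $S$ over consecutive windows. There are at most $1/\ell$ of them, and the leftover interval contributes $O(\ell)$. By (T1), the error is $O(\sqrt\ell)=O(s^{1/4})$.

**Step 4: The integral of $W(h)$.** Assume $\|W\|_{C_b^2}\le1$. On a window of length $\ell$ put $Z=\ell W(Y_1)-\int_JW(h_{t'})\,dt'$. By (14), $|Z|\le C\ell^{3/2}\zeta^*$. Taylor expansion at $h_t$ gives
$$
Z=\sqrt s\,\nabla W(h_t)\cdot(v_{t+\ell}-v_t)+O\big(\ell^2(\zeta^*)^2\big).
$$
So (T1) applies with $a=C\ell^{3/2}$ and $b=C\ell^2$. Summing $\ell W(Y_1)$ over consecutive windows gives an estimator with error $O(\ell)$. $\square$

### A.5 Proof of Theorem 5

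The error is at most 2, so we may assume that $\varepsilon_\kappa$ is small. Set
$$
\tilde r=r-\frac\tau{2s}(\hat V_1-\hat V_0)-(1-\kappa)\beta\hat U .
$$
Proposition 2 and Lemma 4 give $\|\tilde r\|_{\exp}\le C\varepsilon_\kappa$. Since $r-\tilde r$ is a function of $y$, the filter $\hat\pi$ is the conditional law of $x_1$ under $\nu=\mathbf 1_{\{\sup|x_t|<R\}}e^{\tilde r}Q$.

Let $\mathsf d$ be the distance between the laws of $(x_1,y)$ under $P$ and $Q$. Because $\xi_1=0$, Lemma 3 gives
$$
\mathsf d\le C_0\varepsilon_*+C\eta .\tag{16}
$$
Lemma 3 and Markov's inequality also give
$$
Q(\sup|x_t|\ge R)\le P(\sup|x_t|\ge R-1)+C\varepsilon_* .
$$
By (T3),
$$
\mathrm{Err}_\kappa^R\le2\big(\mathbb E_Q|e^{\tilde r}-1|+Q(\sup|x_t|\ge R)+\mathsf d\big).
$$
The first term is $O(\varepsilon_\kappa)$ by (T2), and the theorem follows. $\square$

### A.6 Proof of Lemma 7

Let $\pi^Q=Q(x_1\in\cdot\mid y)$. Changing the law of $y$ and then using (T3), we get
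$$
\mathrm{Err}_\kappa^\infty\ge\mathbb E_Q\|\hat\pi-\pi\|-2\mathsf d\ge\mathbb E_Q\|\hat\pi-\pi^Q\|-4\mathsf d .
$$
Put $A=\hat\pi(\varphi)-\pi^Q(\varphi)$, $Z=\mathbb E_Q[e^{\tilde r}\mid y]$ and $Z'=\mathbb E_Q[\,|e^{\tilde r}-1|\mid y]$. Then
$$
AZ=\operatorname{Cov}_Q(\varphi,e^{\tilde r}\mid y),\qquad |AZ|\le2Z',\qquad |1-Z|\le Z' .
$$
Since $|A|\le2$, we first obtain $|A|\le4Z'$, and then $|A-AZ|\le4(Z')^2$. By (T2),
$$
\mathbb E_Q\big|A-\operatorname{Cov}_Q(\varphi,\tilde r\mid y)\big|\le C\varepsilon_\kappa^2 .
$$
Replacing $\tilde r$ by $r$ does not change the covariance. Removing $r_0$ changes its mean by $O(\eta)$. The lemma follows from $\|\hat\pi-\pi^Q\|\ge A$ and (16). $\square$

### A.7 Proof of Proposition 8

In both parts $V_0$ is deterministic and $\log N\le s^{-1/2}$, so $\varepsilon_*\le2\varepsilon$. The constant $\gamma$ is chosen last.

**Part (a).** The Lipschitz constant of $h$ is 1, so $C_0$ does not depend on $H$. Let $\bar V=\mathbb E_Q[V_1\mid y]$ and $\varphi=\operatorname{sign}(V_1-\bar V)$. Then
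$$
\mathbb E_Q\operatorname{Cov}_Q(\varphi,V_1\mid y)=\mathbb E_Q|V_1-\bar V| .
$$

To bound this from below, take the shift $\xi_t=\frac1{10}s^{-1/4}(t-1+\sqrt s)_+$, for which $\xi_1=s^{1/4}/10$. By (T4), the law of $(x+\xi,y)$ under $P$ has entropy at most $1/150$ relative to $P$. So the shift changes the probability of any event by less than $0.06$.

Put $\theta=\frac12(H-1)\operatorname{sech}^2(3)\,\xi_1$ and consider the events
$$
E_0=\{|V(x_1)-\bar V|<\theta\},\qquad E_1=\{|V(x_1+\xi_1)-\bar V|<\theta\}.
$$
Since $V'\ge(H-1)\operatorname{sech}^2(3)$ on $[-3,3]$, they cannot both occur when $|x_1|\le2$. Thus $P(E_0)+P(E_1)\le1.05$, and hence $P(E_0)\le0.56$. For small $\gamma$, (16) gives $Q(E_0)\le3/4$. Therefore
$$
\mathbb E_Q|V_1-\bar V|\ge\theta/4\ge2c_0Hs^{1/4}
$$
with an absolute constant $c_0>0$.

By Lemma 4, the last term of (7) contributes at most $C(1-\kappa)\tau^2s^{-7/4}\le C\gamma\varepsilon$ to the mean covariance. Also $\eta+\varepsilon_\kappa^2\le C\gamma^{1/4}\varepsilon$. Lemma 7 gives
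$$
\mathrm{Err}_\kappa^\infty\ge\big(c_0H-8C_0-C\gamma^{1/4}\big)\varepsilon ,
$$
where only $C$ depends on $H$. Choose $H$ with $c_0H\ge8C_0+2$, and then take $\gamma$ small.

**Part (b).** Write $\chi=1-\operatorname{sech}$ and $\delta=\delta_0s^{1/4}$. These sensors are bounded in $C_b^3$ uniformly in $\delta\le1$, so all constants below are absolute.

Let $W\in C_b^2(\mathbb R)$ equal $h^2(1-h^2)$ for $h\in[-1,1]$. Then $U=W(h)(1+\delta\chi')^2$, so
$$
\int U_t\,dt=\int W(h_t)\,dt+2\delta X+O(\delta^2),\qquad X=\int W(\cos x_t)\chi'(x_t)\,dt .
$$
Take $\varphi=\tanh x_1$. Since $|X|\le1$, the second part of Lemma 4 gives
$$
\mathbb E_Q\operatorname{Cov}_Q\Big(\varphi,\int U_t\,dt\Bigm|y\Big)\ge2\delta\Big(\mathbb E_Q[\varphi X]-\mathbb E_Q\big|\mathbb E_Q[\varphi\mid y]\big|\Big)-C\sqrt s .\tag{17}
$$

Under $P$ the signal is a Brownian motion. Both $\chi'(x_t)$ and $\mathbb E_P[\tanh x_1\mid x_t]$ have the sign of $x_t$. Hence $c_*=\mathbb E_P[\varphi X]$ is a positive absolute constant. The functional $\varphi X$ is bounded and Lipschitz in the uniform norm. By Lemma 3, $\mathbb E_Q[\varphi X]\ge c_*-C\varepsilon$.

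Next we show that $y$ says little about $\varphi$. Let $\psi(y)$ be any function with $|\psi|\le1$. Take independent Brownian motions $w,v$ and let $dy=\cos w\,dt+\sqrt s\,dv$. The symmetry $w\mapsto-w$ gives $\mathbb E[\tanh(w_1)\psi(y)]=0$.

Apply (T5) to $G=\delta\chi(w)$ and put $x'=w-\xi$. Then
$$
|\xi|\le\delta,\qquad |h(x')-\cos w|\le|G-\xi|+\delta^2 .
$$
By (T4) and (T5), the entropy of $(x',y)$ relative to $P$ is at most $C(\delta^2s^{-1/2}+\delta^4/s)\le C\delta_0^2$. Hence $|\mathbb E_P[\varphi\psi(y)]|\le C\delta_0$. By (16),
$$
\mathbb E_Q\big|\mathbb E_Q[\varphi\mid y]\big|\le C\delta_0+C\varepsilon .
$$

Fix $\delta_0$ so that $C\delta_0\le c_*/2$. Lemma 7 and (17) give
$$
\mathrm{Err}_0^\infty\ge\beta\delta(c_*-C\varepsilon)-C\big(\beta\sqrt s+\varepsilon+\varepsilon_0^2\big).
$$
Here $\beta\delta=\delta_0\tau^2s^{-7/4}/24$. The hypotheses give $s\le\gamma$ and $\varepsilon\le\gamma\tau^2s^{-7/4}$, so the last bracket is at most $C\gamma^{1/4}\tau^2s^{-7/4}$. Taking $\gamma$ small finishes the proof. $\square$

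### A.8 Proofs of Theorem 9 and Corollary 10

The upper bound follows from Theorem 5, because $\log N\le s^{-1/2}$.

For the lower bound, we may add unobserved Brownian coordinates and zero sensor components without changing the error. So it suffices to treat $n=m=1$. Let $K_0$ bound the $C_b^3$ norms of the sensors in Proposition 8, and put $K_1=\max\{1,(K_0/K)^2\}$.

Suppose $s'\ge K_1s$, and let $h$ be one of those sensors at noise level $s'$. Then $\sqrt{s/s'}\,h$ has norm at most $K$. By Remark 1, its error at level $s$ equals the error of $h$ at level $s'$. We choose $s'$ as follows.

| Case | $s'$ | Part of Proposition 8 | Lower bound |
|---|---|---|---|
| $\kappa=1$ | $\max\{K_1s,(\tau/\gamma)^{4/3}\}$ | (a) | $c\min\{1,\varepsilon\}$ |
| $\kappa=0$, $\gamma\tau\le K_1s$ | $K_1s/\gamma^2$ | (a) | $c\,\varepsilon$ |
| $\kappa=0$, $\gamma\tau>K_1s$ | $\max\{K_1s,(\tau^2/\gamma)^{4/7}\}$ | (b) | $c\min\{1,\tau^2s^{-7/4}\}$ |

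Since $\tau=1/N$ and $s\le(\log N)^{-3}$, the hypotheses of the indicated part hold at $(\tau,s')$ once $N_0$ is large. In the second row, $\tau^2s^{-7/4}\le C\varepsilon$. In the third, $\varepsilon\le\tau^2s^{-7/4}$. So every row gives $c\min\{1,\varepsilon_\kappa\}$, which proves Theorem 9.

For the corollary, note that $\tau\le s^{3/4}$ implies $\tau\sqrt{(\log N)/s}\le\tau^{1/3}\sqrt{\log N}\to0$. Sufficiency then follows from Theorem 5. If the condition on $\tau$ fails, then along a subsequence $\varepsilon_\kappa$ is bounded below and $N=O(1/s)$. Theorem 9 applies to that subsequence and gives necessity. $\square$

### A.9 Proof of Theorem 13

The assumptions give $\varepsilon_*\to0$, so (iii) follows from Theorem 5. From now on $\kappa=0$. Let $\mathcal B=\{\max_tq_t<0\}$. The main task is to prove that
$$
\hat\Pi_y(\mathcal B)\to0\quad\text{in probability under }P(\cdot\mid\mathcal B).\tag{18}
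$$

**Step 1: The reward.** Put $\phi=p+g(q)\tanh p$ and let $W$ be as in A.7. Then $U=W(h)|\nabla\phi|^2$. The functional
$$
\Xi=\int W(h_t)\big(|\nabla\phi(x_t)|^2-1\big)dt\ \ge\ 2\int W(h_t)\,g(q_t)\operatorname{sech}^2p_t\,dt
$$
vanishes on $\mathcal B$.

Subtract $\frac\tau{2s}(\hat V_1-\hat V_0)+\beta\hat W$ from $r$. By Proposition 2 and Lemma 4, $\hat\Pi_y$ is the conditional law under
$$
\nu=e^{r_1+\beta\Xi}Q,\qquad \|r_1\|_{\exp}\le C(\eta+\varepsilon+\beta\sqrt s)\to0 .
$$

**Step 2: A competing path.** Let $L=\frac14\log(1/s)$ and $\delta=e^{-L}=s^{1/4}$. On the strip $\frac1{L+1}\le q\le\frac1L$ we have $g\ge\delta/e$. For large $L$ and all $q\le1/L$,
$$
g\le\delta,\qquad |g'|\le L^2\delta,\qquad |g''|\le CL^4\delta .
$$

Consider the curve that moves linearly from $-6$ to the midpoint of the strip during $[0,\frac12]$ and then stays there. Let $q$ be a Brownian motion from $-6$ conditioned to stay within $1/(2L(L+1))$ of this curve. By the Cameron–Martin formula and the Brownian small-ball estimate, the conditioning event has probability at least $e^{-CL^4}$. By (T4),
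$$
dq=\alpha^q\,dt+dw',\qquad \mathbb E\int(\alpha^q)^2dt\le CL^4,
$$
with $w'$ a Brownian motion. This path stays below $1/L$, and it lies in the strip during $[\frac12,1]$.

Let $P^0$ and $Q^0$ be the laws (1) and (6) for the scalar system with $f=0$, sensor $\cos p$ and initial point 0. Take $(p^0,y)\sim Q^0$ independent of $q$, and write $z^0,u^0$ for its feedback terms.

We apply (T5) to $G=g(q)\tanh p^0$. Its diffusion coefficient is $O(L^2\delta)$ and its drift is $O\big(\delta(L^2|\alpha^q|+L^4+|u^0|)\big)$. By (9), $\delta\Lambda\le2$. Hence
$$
\mathbb E\int\dot\xi^2dt=\frac1s\,\mathbb E\int(G-\xi)^2dt\le CL^4,\qquad |\xi|\le\delta .
$$

Set $p=p^0-\xi$, and let $\tilde Q$ be the law of $(p,q,y)$. We have
$$
|\phi(p,q)-p^0|\le|G-\xi|+\delta^2\le3\delta .
$$
The same bound holds for $|h(p,q)-\cos p^0|$, and $|Dh(p,q)-(-\sin p^0,0)|\le CL^2\delta$. Therefore the feedback $u$ of the two-dimensional system, evaluated along $(p,q,y)$, satisfies
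$$
|u-(u^0,0)|\le CL^2\delta|z^0|+C\delta\tau/s .
$$
The right side has $L^2$ norm $O(L^2)$.

Thus $(p,q,y)$ solves (6) with the extra drifts $(u^0-\dot\xi,\alpha^q)-u$ and $\cos p^0-h(p,q)$. Since $\delta^4/s=1$, (T4) gives
$$
\mathrm{KL}(\tilde Q|Q)\le CL^4 .\tag{19}
$$

**Step 3: The reward exceeds the cost.** Under $\tilde Q$,
$$
\frac\Xi\delta\ge\frac2e\int_{1/2}^1W(\cos p^0_t)\operatorname{sech}^2p^0_t\,dt-C\delta .
$$
By Lemma 3, the law of $p^0$ converges weakly to Wiener measure, under which this integral is almost surely positive. Also $\mathbb E_{\tilde Q}|r_1|=o(L^4)$, by (8) and (19).

The assumption on $\tau$ says that $\beta\delta/L^4\to\infty$. With $M=(\beta\delta L^4)^{1/2}$, we conclude that
$$
M/L^4\to\infty,\qquad \tilde Q(r_1+\beta\Xi\ge M)\to1 .\tag{20}
$$

Fix $\theta>0$ and let $\mathcal Y=\{y:\hat\Pi_y(\mathcal B)>\theta\}$. Since $\Xi=0$ on $\mathcal B$, for small $s$ we have
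$$
\theta\,\nu(y\in\mathcal Y)\le\nu(\mathcal B)\le\mathbb E_Qe^{r_1}\le2 .
$$
Hence the event $\{y\in\mathcal Y,\ r_1+\beta\Xi\ge M\}$ has $Q$-probability at most $2e^{-M}/\theta$. By (8) and (19), its $\tilde Q$-probability tends to zero. With (20), this gives $\tilde Q(y\in\mathcal Y)\to0$.

The observation has the same law under $\tilde Q$ and $Q^0$. So $P^0(y\in\mathcal Y)\to0$, by (16) for the scalar system. It also has the same law under $P^0$ and $P(\cdot\mid\mathcal B)$. This proves (18).

**Step 4: The terminal marginal.** On $\mathcal B^c\cap\{q_1<0\}$, let $t^*$ be the last zero of $q$. After $t^*$ we have $g(q_t)=0$. So, for fixed $y$, the weight in (5) depends only on $p$, on $t^*$ and on the path of $q$ up to $t^*$.

Under the prior, given these variables and the sign of $q_1$, the ratio $|q_1|/\sqrt{1-t^*}$ is the endpoint of a Brownian meander. It exceeds $a$ with probability $e^{-a^2/2}$ [15, Ch. XII, §3]. Hence, for every $y$ and $a>0$,
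$$
\hat\Pi_y(q_1<-a,\ \mathcal B^c)\le e^{-a^2/2}.\tag{21}
$$
Since $P(\mathcal B^c)<10^{-8}$, (18) and (21) give
$$
\limsup\mathbb E_P\,\hat\pi(q<-3)\le e^{-9/2}+10^{-8}<0.012 .
$$
On the other hand, $\mathbb E_P\,\pi(q<-3)=P(q_1<-3)>0.998$. This proves (i).

On $\mathcal B$ the weight does not depend on $q$. So under $\hat\Pi_y(\cdot\mid\mathcal B)$, the path $q$ has its prior law conditioned on $\mathcal B$. Integrating (21) over $a$, we obtain
$$
\hat q\ge-\sqrt{\pi/2}-C\,\hat\Pi_y(\mathcal B).
$$
By (18), for small $s$ we have $\hat q\ge-1.3$ outside an event of probability at most $10^{-7}$.

Under $P$, $q_1\sim\mathcal N(-6,1)$, so Jensen's inequality gives $\mathbb E_P(-1.3-q_1)_+^2\ge4.7^2>22$. By the Cauchy–Schwarz inequality, removing the exceptional event lowers this expectation by less than 1. This proves (ii). $\square$
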